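\documentclass[preprint,12pt,authoryear,nopreprintline]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}(\Omega)}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}
\title{Exact consistency thresholds for random forests in metric spaces without honesty or smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metric random forests are known to be pointwise consistent for Fr\'echet regression when the trees are honest and the conditional Fr\'echet function is Lipschitz. We remove both conditions. With $p$ covariates, subsample size $s$ and leaf size $k$, the forest-weighted law of the responses approaches, at almost every point, a relative entropy ball of radius $r=\limsup\,(p-1)\log\log s/k$ around the conditional law. No smaller closed set works for all balanced random-split forests. This gives the consistency threshold with its exact constant, which is the relative entropy needed to move the conditional Fr\'echet mean. For honest forests, the smoothness assumption can be dropped if $r$ is finite, and it cannot be dropped if $p\ge2$ and $k=o(\log\log s)$.
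\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

We ask how large the leaves of a random forest must be for it to estimate a conditional Fr\'echet mean consistently at a given point. The splits may use all the responses, and the conditional law of the response need only be measurable in the covariates. The answer is a multiple of $\log\log s$, where $s$ is the subsample size, and the multiple depends on the geometry of the response space.

The random forest of \citet{breiman} was adapted to Fr\'echet regression \citep{petersen} by \citet{capitaine} and \citet{qiu}. The Metric Random Forest (MRF) of \citet{bulte} makes the method cheaper by using medoids in the splitting criterion. Their main result, Theorem 2 of that paper, is pointwise consistency for a compact response space. It assumes a Lipschitz conditional Fr\'echet function and infinitely many honest trees, specified as in \citet{wa} and \citet{grf}. Honesty means that the responses averaged in a leaf were not used to place the splits. \citet{qiu} also obtain rates and asymptotic normality, and \citet{bladt} prove strong and uniform consistency for real responses. These results, too, rely on honesty and continuity.

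Without honesty, guarantees that hold for arbitrary splitting rules come from uniform concentration over rectangles. They call for leaves much larger than $\log s$; see \citet{ww} and, for general designs, \citet{bettinger}. In the other direction, \citet{chetverikov} show that bootstrap forests with one covariate and bounded leaves are inconsistent. Without smoothness, \citet{klusowski} proves consistency almost everywhere for centered forests, whose splits ignore the data. \citet{olshen} relates the problem to the differentiation of integrals and gives counterexamples among integrable regression functions.

In this article we drop the two assumptions together. Let $p$ be the number of covariates, $k$ the minimal leaf size and $r=\limsup(p-1)\log\log s/k$. We show that the possible limits of the forest-weighted law at $x$ are the laws within relative entropy $r$ of the conditional law. Let $I(x)$ be the relative entropy needed to change the conditional Fr\'echet mean. For almost every $x$, all balanced random-split forests are consistent if $r=0$ or $r<I(x)$. If $r>I(x)$, some of them are not, subject to a qualification about ties given in Section~\ref{sec-asymptotics}. In a Hilbert space $I(x)=0$ unless the response is degenerate, but in finite spaces and metric trees $I(x)$ can be positive and computed explicitly. Honest forests have a different threshold: they are consistent almost everywhere as soon as $r<\infty$. They can fail when $k=o(\log\log s)$, so the theorem of \citet{bulte}, in which $k$ is fixed, does need some smoothness.

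Several ingredients have earlier sources. The factor $(\log s)^{p-1}$ behind our threshold appears in the count of potential nearest neighbours by \citet{linjeon}. Limit sets described by a rate function go back to \citet{erdos}, and occur for windows of $\log\log n$ observations in \citet{deheuvels}. The condition $k/\log\log n\to\infty$ governs almost sure convergence of nearest neighbour estimates \citep{devroye}. In the last two works the iterated logarithm comes from varying the sample size, whereas here it comes from varying the shape of the leaf. Our lower bounds use the soft covering and likelihood encoding arguments of information theory \citep{wyner,cuff}.

Section~\ref{sec-background} fixes notation. Section~\ref{sec-splitting} describes the splitting rules and bounds how far they can distort a leaf. The main results are in Section~\ref{sec-asymptotics}, three examples in Section~\ref{sec-examples}, and a discussion in Section~\ref{sec-discussion}. The appendix contains the proofs.

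\section{Background}\label{sec-background}

\subsection{Fr\'echet regression}

Throughout, $(\Omega,d)$ is a compact metric space, and $(X,Y)$ is a random element of $[0,1]^p\times\Omega$. The law $\mu$ of $X$ has a density $f$ with $0<f_-\le f\le f_+<\infty$, and $\lambda$ is Lebesgue measure. We fix a version $P_x$ of the law of $Y$ given $X=x$ and write $Qh=\int h\,\mathrm{d}Q$. The conditional Fr\'echet function is $M(\omega;x)=P_x\,d(\cdot,\omega)^2$.

The set $\cP$ of probability measures on $\Omega$ is compact under the $1$-Wasserstein distance $W$, which metrizes weak convergence. The Fr\'echet means of $Q\in\cP$ are the minimizers of $\omega\mapsto Q\,d(\cdot,\omega)^2$. They form a non-empty compact set $\cM(Q)$. Since
\begin{equation}\label{eq-lip}
\sup_{\omega\in\Omega}\left|Q\,d(\cdot,\omega)^2-Q'd(\cdot,\omega)^2\right|\le 2\diam(\Omega)\,W(Q,Q'),
\end{equation}
the map $\cM$ has a closed graph: if $Q_j\to Q$, $\omega_j\in\cM(Q_j)$ and $\omega_j\to\omega$, then $\omega\in\cM(Q)$. The relative entropy $\KL(Q\|P)$ equals $Q\log(\mathrm{d}Q/\mathrm{d}P)$ if $Q\ll P$, and is infinite otherwise.

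\subsection{Random forest in metric spaces}

The data are $n$ independent copies of $(X,Y)$. Each of $B$ trees receives an ordered subsample of size $s\le n$, drawn uniformly without replacement, and some auxiliary randomness. These draws are independent across trees and independent of the data. The first $s'$ members of the subsample form the \emph{estimation sample}, where $s/3\le s'\le s$ is deterministic. Ordinary trees have $s'=s$, and double-sample trees have $s'=\lfloor s/2\rfloor$. A tree is \emph{honest} if its partition is built without the responses of the estimation sample \citep{wa}.

A \emph{box} is a product of subintervals of $[0,1]$. Let $N(R)$ be the number of estimation points in a box $R$, and let $\hat E_R\varphi$ be the average of $\varphi(X_i,Y_i)$ over these points. A tree gives equal weights, summing to one, to the estimation points in its leaf $L(x)$ containing $x$. The forest weights $w_i(x)$ are the averages over the $B$ trees. We allow $B=\infty$, meaning the conditional expectation given the data. The forest-weighted law and the MRF estimator are
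\begin{equation*}
\hat P_{n,x}=\sum_{i=1}^n w_i(x)\,\delta_{Y_i}
\qquad\text{and}\qquad
m_n(x)\in\cM(\hat P_{n,x}).
\end{equation*}
Any measurable choice of $m_n(x)$ is permitted. The parameters $s$, $s'$, $B$ and the measurable rule that grows the trees may depend on $n$.

\section{Splitting rules in metric spaces}\label{sec-splitting}

A cut divides a cell $C$ into $C_l=\{u\in C:u^{(j)}\le z\}$ and $C_r=C\setminus C_l$. Given a leaf size $k=k_n$ and a constant $\alpha>0$, the cut is \emph{admissible} if each child contains at least $\max\{k,\alpha N(C)\}$ estimation points. The medoid rule of \citet{bulte} chooses a cut minimizing
\begin{equation}\label{eq-medoid}
\min_{\omega}\sum_{X_i\in C_l}d(Y_i,\omega)^2+\min_{\omega}\sum_{X_i\in C_r}d(Y_i,\omega)^2,
\end{equation}
where $\omega$ runs through the observed responses. Their consistency theorem applies to any criterion that meets Specification 1 of \citet{grf}. We work in the same generality, but leave out honesty. A forest is \emph{regular} if, for some constants $\alpha,\pi>0$:
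\begin{enumerate}
\item[(R1)] every cut is admissible, and every leaf has fewer than $2k$ estimation points;
\item[(R2)] given the subsample and the cuts at its ancestors, a node is cut along each coordinate with probability at least $\pi/p$;
\item[(R3)] $s/k\to\infty$ and $k\min(B,n/s)\to\infty$.
\end{enumerate}
Condition (R3) holds in the setting of \citet{bulte}, where $k$ is fixed, $B=\infty$, $s\to\infty$ and $s/n\to0$. When $k\to\infty$, it also allows a single tree grown on the full sample.

The next result bounds the distortion that any rule can create in a small leaf. We write $R\to x$ for the limit along boxes of positive volume that contain $x$ and whose diameters tend to zero.

\begin{proposition}\label{prop-scan}
Let $x\in[0,1]^p$, and let $\varphi$ be a bounded measurable function on $[0,1]^p\times\Omega$ such that
\begin{equation}\label{eq-exp}
\limsup_{R\to x}\E\left[e^{\varphi(X,Y)}\mid X\in R\right]\le1.
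\end{equation}
For every $\eta>0$ there are $\delta>0$ and $C<\infty$ such that, for all $s\ge3$, $k\ge1$ and $t>\eta$,
\begin{equation*}
\P\left[\exists R\ni x:\ \diam R\le\delta,\ N(R)\ge k,\ \hat E_R\varphi\ge t\right]
\le C(\log s)^{p-1}e^{-(t-\eta)k}.
\end{equation*}
\end{proposition}

\section{Asymptotic Theory}\label{sec-asymptotics}

We now study the MRF at a fixed point $x$. The tuning parameters enter through
\begin{equation}\label{eq-r}
r=\limsup_{n\to\infty}\frac{(p-1)\log\log s}{k}.
\end{equation}
We set $r=\infty$ if $k$ does not tend to infinity, which agrees with \eqref{eq-r} when $p\ge2$. Let $\cK_r(x)$ be the set of laws $Q$ for which $\KL(Q\|P_x)$ is finite and at most $r$.

We call $x$ a \emph{Lebesgue point} if
\begin{equation*}
\lim_{R\to x}\frac1{\lambda(R)}\int_R W(P_u,P_x)\,\mathrm{d}u=0.
\end{equation*}
Every continuity point of $u\mapsto P_u$ has this property. So does almost every $x$, whatever the conditional laws are (Lemma~\ref{lem-lebesgue}). The only condition we need on these laws is that the target is well defined. In a compact space it is equivalent to the separation assumption of \citet{bulte}.

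\begin{assumption}[Unique population solution]\label{ass-unique}
The set $\cM(P_x)$ consists of a single point $m(x)$.
\end{assumption}

Under this assumption we define, with $\inf\emptyset=\infty$,
\begin{align*}
I(x)&=\inf\{\KL(Q\|P_x):\cM(Q)\ne\{m(x)\}\},\\
I^+(x)&=\inf\{\KL(Q\|P_x):m(x)\notin\cM(Q)\}.
\end{align*}
Then $I(x)\le I^+(x)$, and the two differ only in how ties are treated. They coincide if every law on $\Omega$ has a unique Fr\'echet mean. They also coincide if $P_x$ has full support. To see this, let $\omega\ne m(x)$ be a Fr\'echet mean of $Q$, and let $Q'$ be $P_x$ conditioned on $\{y:d(y,\omega)<d(y,m(x))\}$. For $0<\eta<1$, the point $m(x)$ is not a Fr\'echet mean of $(1-\eta)Q+\eta Q'$. Convexity of $\KL$ gives the claim as $\eta\to0$.

The first theorem concerns the forest-weighted law. By \eqref{eq-lip}, it also controls the objective function uniformly in $\omega$.

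\begin{theorem}\label{thm-law}
Consider a regular forest with $r<\infty$ and a Lebesgue point $x$. Then
\begin{equation*}
\inf_{Q\in\cK_r(x)}W(\hat P_{n,x},Q)=o_P(1).
\end{equation*}
If the trees are honest, then $W(\hat P_{n,x},P_x)=o_P(1)$.
\end{theorem}

\begin{theorem}\label{thm-consistency}
Consider a regular forest, and let Assumption~\ref{ass-unique} hold at $x$. Then
\begin{equation*}
d(m_n(x),m(x))=o_P(1)
\end{equation*}
in each of the following cases:
\begin{enumerate}
\item[(a)] $x$ is a Lebesgue point, and $r=0$ or $r<I(x)$;
\item[(b)] $x$ is a Lebesgue point, $r<\infty$, and the trees are honest;
\item[(c)] $M(\omega;\cdot)$ is continuous at $x$ for every $\omega$, and either $r=0$ or the trees are honest.
\end{enumerate}
\end{theorem}

Case (a) uses neither honesty nor smoothness. The honest half of (c) contains Theorem 2 of \citet{bulte}; that half is essentially known and is included for completeness. The next theorem shows that the set $\cK_r(x)$ and the conditions on $r$ are sharp.

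\begin{theorem}\label{thm-sharp}
Let $p\ge2$ and $s'=s$, and let $k$, $s$, $B$ satisfy (R3) with $r>0$.
\begin{enumerate}
\item[(a)] Let $x$ be a Lebesgue point at which Assumption~\ref{ass-unique} holds. If $r>I^+(x)$, some regular forest is inconsistent at $x$.
\end{enumerate}
Suppose further that the upper limit in \eqref{eq-r} is a limit.
\begin{enumerate}
\item[(b)] For every $\varepsilon_0>0$ there is a single regular forest such that, for all Lebesgue points $x$ and all $Q\in\cK_r(x)$,
\begin{equation*}
\liminf_{n\to\infty}\E\,W(\hat P_{n,x},Q)\le\varepsilon_0.
\end{equation*}
\item[(c)] Let $k\ge2$ and $\Omega=[0,1]$. Let $X$ be uniform and $Y$ an independent Bernoulli$(q)$ variable, so that $m\equiv q$. If $q>0$ is small enough, there is a regular forest with $\limsup_n\E\,m_n(x)\ge3q/2$ at every $x$. Each of its cuts minimizes \eqref{eq-medoid} among the admissible cuts along a random set of candidate coordinates.
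\item[(d)] Let $r=\infty$, $\Omega=[0,1]$ and $X$ be uniform. There are a Borel set $E$ and an honest regular forest that, for $Y=\mathbf{1}_E(X)$, is inconsistent on a set of measure at least $1/10$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for every law of $(X,Y)$ allowed in Section~\ref{sec-background}, with a forest that may depend on this law. Hence, whenever $0<I(x)=I^+(x)<\infty$, the critical leaf size for the class of regular forests is
\begin{equation}\label{eq-critical}
k^\star=\frac{(p-1)\log\log s}{I(x)}.
\end{equation}

\section{Examples}\label{sec-examples}

In this section $p\ge2$, and $x$ is a Lebesgue point at which Assumption~\ref{ass-unique} holds. Put $h_\omega=d(\cdot,\omega)^2-d(\cdot,m(x))^2$. We have $\cM(Q)\ne\{m(x)\}$ exactly when $Qh_\omega\le0$ for some $\omega\ne m(x)$. The usual duality between relative entropy and Chernoff bounds therefore gives
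\begin{equation}\label{eq-chernoff}
I(x)=\inf_{\omega\ne m(x)}\ \sup_{\theta\ge0}\ \left(-\log P_x\,e^{-\theta h_\omega}\right).
\end{equation}

\subsection{Univariate distributions}

Through quantile functions, the $2$-Wasserstein space over $[0,1]$ is a compact convex subset of a Hilbert space. In any such set the Fr\'echet mean is the barycenter. Unless $P_x$ is a point mass, conditioning it on a suitable set moves the barycenter. Mixing $P_x$ with a small amount of this conditioned law shows that $I(x)=I^+(x)=0$. Hence all regular forests are consistent at $x$ if and only if $k/\log\log s\to\infty$.

\subsection{Finite spaces}

Let $\Omega$ be a finite set with the discrete metric, so that $m(x)$ is the most likely class. Suppose all classes have positive probability, and let $q_1>q_2$ be the two largest probabilities. Minimizing $q_1e^{-\theta}+q_2e^{\theta}+1-q_1-q_2$ in \eqref{eq-chernoff} gives
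\begin{equation*}
I(x)=I^+(x)=-\log\left\{1-(\sqrt{q_1}-\sqrt{q_2})^2\right\}.
\end{equation*}

\subsection{Data on a metric tree}

Let $\Omega$ consist of three unit segments joined at one end, and let $P_x$ be uniform on the three tips. If a law on the tips gives mass $q$ to one of them, its Fr\'echet function at distance $t$ along that segment is $1+t^2+2t(1-2q)$. Its mean therefore stays at the junction until some tip has mass above $1/2$. This is the stickiness studied by \citet{hotz}. We obtain $I(x)=I^+(x)=\frac12\log(9/8)$, and so $k^\star\approx16.98\,(p-1)\log\log s$.

\section{Discussion}\label{sec-discussion}

A splitting rule can choose among roughly $(\log s)^{p-1}$ nearly disjoint leaves around $x$. This choice is worth $(p-1)\log\log s$ units of relative entropy, shared among $k$ observations. Whether it changes the prediction depends on how firmly the geometry of $\Omega$ holds the Fr\'echet mean in place. Honesty does not suffice for very small leaves because, for a rough regression function, the covariates can reveal the responses.

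Our sharpness statements concern the class of regular forests as a whole. The constructions choose small values of $\alpha$ and $\pi$, and the medoid forest in Theorem~\ref{thm-sharp}(c) breaks ties in a way that depends on the data. A particular implementation may be consistent with smaller leaves. We also leave open the case of positive $r$ with $I(x)\le r\le I^+(x)$, which is at most one value of $r$ in the examples above.

\appendix
\section{Proofs}

\subsection{Statement of useful theorems}

We use three classical results. The first is the bounded case of the strong differentiation theorem of \citet{jmz}.

\begin{theorem}\label{thm-jmz}
If $v$ is bounded and measurable on $[0,1]^p$, then $\lim_{R\to x}\lambda(R)^{-1}\int_Rv=v(x)$ for almost every $x$.
\end{theorem}

The second is the Donsker--Varadhan formula \citep[Lemma 1.4.3]{dupuis}. It implies that $\cK_r(x)$ is compact and convex for $r<\infty$.

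\begin{theorem}\label{thm-dv}
For $P,Q\in\cP$, $\KL(Q\|P)=\sup_g\,(Qg-\log Pe^g)$, where $g$ runs through the continuous functions on $\Omega$.
\end{theorem}

The third is due to \citet{hoeffding}.

\begin{theorem}\label{thm-ustat}
A U-statistic of order $s$, based on $n$ independent and identically distributed observations, has variance at most $s/n$ times that of its symmetric kernel.
\end{theorem}

Let $T$ be a bounded statistic of one tree, and let $\bar T$ be its forest average. Given the data, the trees are independent, and their common mean is a U-statistic whose symmetrized kernel has variance at most $\Var T$. Hence
\begin{equation}\label{eq-var}
\E\bar T=\E T,\qquad \Var\bar T\le(1/B+s/n)\Var T.
\end{equation}
Finally, Kantorovich duality and the Arzel\`a--Ascoli theorem give, for every $\eta>0$, finitely many continuous functions $h_1,\dots,h_J$ such that
\begin{equation}\label{eq-net}
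W(Q,Q')\le\eta+\max_{j\le J}|Qh_j-Q'h_j|\qquad\text{for all }Q,Q'\in\cP.
\end{equation}

\subsection{Consistency of the MRF estimator}

\begin{lemma}\label{lem-lebesgue}
Almost every $x$ is a Lebesgue point. At a Lebesgue point, every continuous $\Psi:\cP\to\mathbb{R}$ satisfies
\begin{equation*}
\lim_{R\to x}\E\big[\,|\Psi(P_X)-\Psi(P_x)|\ \big|\ X\in R\big]=0.
\end{equation*}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm-jmz} to $u\mapsto W(P_u,Q)$ for all $Q$ in a countable dense set. Outside one null set, the triangle inequality gives
\begin{equation*}
\limsup_{R\to x}\frac1{\lambda(R)}\int_RW(P_u,P_x)\,\mathrm{d}u\le2W(P_x,Q)
\end{equation*}
for all these $Q$, so the left side is zero. For the second claim, given $\eta>0$ there is $C_\eta$ with $|\Psi(Q)-\Psi(P_x)|\le\eta+C_\eta W(Q,P_x)$ for all $Q$. The density of $X$ given $X\in R$ is at most $f_+/(f_-\lambda(R))$, and the claim follows.
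\end{proof}

The next lemma is a version of the shrinkage results of \citet{meinshausen} and \citet{wa}. We give the proof to show that it does not use honesty.

\begin{lemma}\label{lem-shrink}
In a regular forest, $\diam L(x)=o_P(1)$ for every $x$.
\end{lemma}

\begin{proof}
Fix an integer $\ell$. For large $n$ we have $\alpha^\ell s'\ge2k$, so the path to $x$ contains at least $\ell$ cuts. By the Glivenko--Cantelli theorem for boxes, $\sup_R|N(R)/s'-\mu(R)|\le\alpha^\ell/3$ with probability tending to one. Cells of depth at most $\ell$ have $N(C)/s'\ge\alpha^\ell$. On this event, their $\mu$-mass thus lies between $2/3$ and $4/3$ times $N(C)/s'$.

Each child of the first $\ell$ cuts then has at least a fraction $\alpha/2$ of its parent's mass, and at least a fraction $\gamma=\alpha f_-/(2f_+)$ of its volume. So the $j$th side of $L(x)$ is at most $(1-\gamma)^{\ell_j}$, where $\ell_j$ counts the cuts along $j$ among the first $\ell$. By (R2), $\ell_j$ stochastically dominates a Binomial$(\ell,\pi/p)$ variable. Let $n\to\infty$ and then $\ell\to\infty$.
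\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-scan}]
Choose $\delta$ such that $\E[e^\varphi\mid X\in R]\le e^{\eta/2}$ for all boxes $R\ni x$ of positive volume and diameter at most $\delta$. For a non-empty set $S$ of estimation indices, let $R_S$ be the smallest closed box containing $x$ and all $X_i$ with $i\in S$. It has positive volume almost surely.

Suppose that a box $R$ realizes the event in the proposition. Shrink it to the smallest closed box containing $x$ and the same estimation points. Choosing one extreme point for each face shows that the new box is $R_S$ for some $S$ with $1\le|S|\le2p$. This box satisfies
\begin{equation}\label{eq-event}
\diam R_S\le\delta\qquad\text{and}\qquad\sum_{X_i\in R_S}\{\varphi(X_i,Y_i)-\eta\}\ge(t-\eta)k.
\end{equation}
Fix $S$ and condition on the observations it indexes. By the exponential Markov inequality, \eqref{eq-event} has conditional probability at most
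\begin{equation*}
e^{-(t-\eta)k}\,e^{2p\|\varphi\|_\infty}\left\{1-\mu(R_S)(1-e^{-\eta/2})\right\}^{s'-|S|}
\le Ce^{-(t-\eta)k}e^{-cs\lambda(R_S)}.
\end{equation*}
Here and below, $c,C>0$ do not depend on $s$, $k$ or $t$.

Let $|S|=a$ and $U_j=\max_{i\in S}|X_i^{(j)}-x^{(j)}|$. Then $\lambda(R_S)\ge\prod_jU_j$, and $(U_1,\dots,U_p)$ has density at most $(2^pf_+)^a\prod_j au_j^{a-1}$ on $[0,1]^p$. The product of $p$ independent uniform variables has density $\{\log(1/v)\}^{p-1}/(p-1)!$. Therefore
\begin{equation*}
\E\,e^{-cs\lambda(R_S)}\le C\int_0^1v^{a-1}e^{-csv}\{\log(1/v)\}^{p-1}\mathrm{d}v\le Cs^{-a}(\log s)^{p-1}.
\end{equation*}
There are at most $s^a$ sets of size $a$. Summing over $a\le2p$ completes the proof.
\end{proof}

If $r<\infty$ and $t>r$, we may choose $\eta$ with $t-\eta>r$. Proposition~\ref{prop-scan} and Lemma~\ref{lem-shrink} then give
\begin{equation}\label{eq-key}
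\P\big[\hat E_{L(x)}\varphi\ge t\big]\to0\qquad\text{for every bounded $\varphi$ satisfying \eqref{eq-exp}.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-law}]
\emph{General trees.} Let $D(Q)$ be the $W$-distance from $Q$ to $\cK_r(x)$, and fix $\varepsilon>0$. By Theorem~\ref{thm-dv}, the compact set $\{D\ge\varepsilon\}$ is covered by the open sets $\{Q:Q\varphi>t\}$, where $t>r$ and $\varphi=g-\log P_xe^g$ with $g$ continuous. Take a finite subcover. Each such $\varphi$ satisfies \eqref{eq-exp} by Lemma~\ref{lem-lebesgue}.

By \eqref{eq-key}, the empirical law $\hat P_L$ of the estimation responses in $L(x)$ satisfies $\P[D(\hat P_L)\ge\varepsilon]\to0$. The function $D$ is bounded, continuous and convex, and $\hat P_{n,x}$ is the forest average of $\hat P_L$. Hence $\E D(\hat P_{n,x})\le\E D(\hat P_L)\to0$.

\emph{Honest trees.} Let $h$ be continuous on $\Omega$, and write
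\begin{equation}\label{eq-decomp}
\hat P_{n,x}h-P_xh=\sum_iw_i(x)\{h(Y_i)-P_{X_i}h\}+\sum_iw_i(x)\{P_{X_i}h-P_xh\}.
\end{equation}
For one tree, condition on its randomness and on its whole subsample except the estimation responses. This fixes the leaf. The leaf average of $h(Y_i)-P_{X_i}h$ thus has mean zero and variance at most $\|h\|_\infty^2/k$. By \eqref{eq-var} and (R3), the first sum in \eqref{eq-decomp} tends to zero in $L^2$.

For the second sum, let $v(u)=|P_uh-P_xh|$. By Lemma~\ref{lem-lebesgue}, $\varphi(u,y)=\theta v(u)$ satisfies \eqref{eq-exp} for every $\theta>0$. So $\P[\hat E_{L(x)}v\ge(r+1)/\theta]\to0$ by \eqref{eq-key}. Since $\theta$ is arbitrary and $v$ is bounded, the second sum tends to zero in $L^1$. Now use \eqref{eq-net}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-consistency}]
Take $\cK=\cK_r(x)$ in case (a) and $\cK=\{P_x\}$ in case (b), and note that $\cK_0(x)=\{P_x\}$. In both cases $\cK$ is compact and $\cM(Q)=\{m(x)\}$ for all $Q\in\cK$. By compactness and the closed graph property, for each $\varepsilon>0$ all laws close enough to $\cK$ have their Fr\'echet means within $\varepsilon$ of $m(x)$. Theorem~\ref{thm-law} gives the result.

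In case (c), fix $\omega$ and let $h=d(\cdot,\omega)^2-M(\omega;x)$, so that $P_uh\to0$ as $u\to x$. We claim that $\hat P_{n,x}h=o_P(1)$. For honest trees, the first sum in \eqref{eq-decomp} is handled as before, and the second tends to zero in $L^1$ by Lemma~\ref{lem-shrink}. If $r=0$, Hoeffding's lemma shows that $\varphi=\pm\theta h-\theta^2\|h\|_\infty^2$ satisfies \eqref{eq-exp} for every $\theta>0$. Taking $t=\theta^2$ in \eqref{eq-key} gives
\begin{equation*}
\P\big[|\hat E_{L(x)}h|\ge\theta(1+\|h\|_\infty^2)\big]\to0.
\end{equation*}
As $\theta$ is arbitrary, $\E|\hat P_{n,x}h|\le\E|\hat E_{L(x)}h|\to0$, which proves the claim.

All Fr\'echet functions are $2\diam(\Omega)$-Lipschitz on the compact space $\Omega$. The objective function therefore converges to $M(\cdot;x)$ uniformly, in probability. Its minimizers converge in probability to the unique minimizer $m(x)$.
\end{proof}

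\subsection{Sharpness of the thresholds}

We build a tree that selects a box with atypical responses and then steers its cuts towards this box. The first lemma shows that occasional random coordinates rarely spoil the steering.

\begin{lemma}\label{lem-steer}
Let $z_1,\dots,z_p$ be integers with sum $Z>0$, each at least $Z/(2p)$. Perform $Z$ steps, each lowering one entry by one. Independently of the past, a step is \emph{forced} with probability $\pi$ and \emph{free} otherwise. A free step lowers a largest entry. Then, whichever entries the forced steps lower, the final vector is zero with probability at least $1-2p\pi$.
\end{lemma}

\begin{proof}
The final entries sum to zero. If they are not all zero, some entry $j$ ends at $-1$ or below. If no free step lowered it, more than $Z/(2p)$ of the $Z$ steps were forced. Otherwise, let $i$ be the number of steps after the last free step that lowered it. Just before that step the entries summed to $i+1$, so entry $j$ was at least $(i+1)/p$. Hence at least $(i+1)/p$ of the last $i$ steps were forced.

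In both cases there is an $i\ge1$ such that the proportion of forced steps among the last $i$ is at least $1/(2p)$. These proportions form a reverse martingale with mean $\pi$. Doob's inequality bounds the probability by $2p\pi$.
\end{proof}

We now consider indices $n\to\infty$ along which $(p-1)\log\log s/k\to r>0$, so that $k=O(\log\log s)$. The construction is for large $n$.

\paragraph{Parameters} Fix $\varepsilon\in(0,1/4)$ and put
\begin{equation*}
K=16/\varepsilon,\qquad K_1=2^{p+1}Kf_+/f_-,\qquad\alpha=1/K_1,\qquad\pi=\varepsilon/(4p+2).
\end{equation*}
Let $b$ be the largest integer with $sf_-2^{-pb}\ge Kk$. Then $sf_+2^{-pb}\le K_1k/2$ and $\log b\sim\log\log s$. Put $\ell=\lfloor b/\log b\rfloor$ and $a=\lceil\log b\rceil$, and define the set of shapes
\begin{equation*}
\cV=\Big\{\nu\in\mathbb{Z}^p:\ \sum_j\nu_j=pb,\ \ |\nu_j-b|\le\ell\text{ and }\nu_j-b\in a\mathbb{Z}\text{ for all }j\Big\}.
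\end{equation*}
The first $p-1$ differences $\nu_j-b$ can be any multiples of $a$ in $[0,\ell/p]$. Hence $|\cV|\ge\{\ell/(pa)\}^{p-1}$, and
\begin{equation}\label{eq-shapes}
|\cV|\to\infty,\qquad\liminf\frac{\log|\cV|}{k}\ge r.
\end{equation}

Dyadic intervals are open on the left and closed on the right, except that $0$ belongs to the first one. Call the dyadic cubes of side $2^{-(b-2\ell)}$ \emph{coarse}. A \emph{marking} selects in every coarse cube one dyadic cube of side $2^{-(b+2\ell)}$, always in the same relative position. There are $2^{4p\ell}$ markings, and every point is marked by exactly one of them. The tree depends on a marking and on a continuous function $g$ on $\Omega$. For a law $Q$, write $Q^g$ for the law with density $e^g/Qe^g$ relative to $Q$.

\paragraph{Targets} Let $G$ be a marked cube, and let $R_\nu$ be the dyadic box containing $G$ with sides $2^{-\nu_j}$. For $\nu\in\cV$, define the \emph{cross} of $R_\nu$ as $\bigcup_jR_{\nu+ae_j}$, where the $e_j$ are the unit vectors. This makes sense because $a\le\ell$. If $\nu'\in\cV$ differs from $\nu$, then $\nu'_j\ge\nu_j+a$ for some $j$, so $R_\nu\cap R_{\nu'}$ lies in the cross. Call $\nu$ \emph{available} if $3k\le N(R_\nu)\le K_1k$ and the cross contains no subsample point.

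Suppose that $\nu$ is available. Order the $N=N(R_\nu)$ points of $R_\nu$ by their first coordinate. None of these coordinates lies in the projection of $G$. Let $i$ of them lie to its left, and put
\begin{equation*}
i_0=\begin{cases}0&\text{if }i\le k,\\ \min(i,N-2k)&\text{if }k<i<N-k,\\ N-k&\text{if }i\ge N-k.\end{cases}
\end{equation*}
Then $i_0\le i\le i_0+k$, and each of $i_0$ and $N-i_0-k$ is either zero or at least $k$. Let $S_\nu$ index the points of ranks $i_0+1,\dots,i_0+k$. At most two cuts along the first coordinate isolate a cell containing $G$ and exactly these $k$ points. The cuts are admissible because $k\ge\alpha N$.

If $\nu$ is not available, put $S_\nu=\emptyset$. The sets $S_\nu$ are disjoint and depend only on the covariates. Define
\begin{equation*}
\Lambda_\nu=\prod_{i\in S_\nu}\frac{e^{g(Y_i)}}{P_{X_i}e^g},\qquad\bar\Lambda=\frac1{|\cV|}\sum_{\nu\in\cV}\Lambda_\nu.
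\end{equation*}
For each marked cube, the tree uses its auxiliary randomness to draw a target $\tau\in\cV$ with probabilities proportional to the $\Lambda_\nu$.

\paragraph{Growing the tree} Every node has its own independent coin. With probability $\pi$ the node is forced to use a uniformly drawn coordinate. Otherwise it is free. Each branch follows a plan with three stages.
\begin{enumerate}
\item Make $p(b-2\ell)$ midpoint cuts, aiming at the shape of a coarse cube. A free node cuts a coordinate with the largest number of cuts still missing.
\item Within a coarse cube, follow its marked cube $G$ for $2p\ell$ further midpoint cuts, aiming in the same way at $R_\tau$.
\item Isolate $S_\tau$ with at most two cuts, as described above.
\end{enumerate}
The plan is abandoned at a cell in any of these situations: a planned cut is inadmissible; a stage ends with the wrong shape; the cell does not contain $G$ after stage 1; or stage 3 meets a forced node or an unavailable target. That cell and its descendants are then cut at the sample median until fewer than $2k$ points remain. These cuts use the forced coordinate if there is one, and the first coordinate otherwise. They are admissible because $\alpha\le1/3$.

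The tree satisfies (R1) and (R2). For any $n$ at which we do not specify a marking, we use median cuts from the root.

\paragraph{A change of measure} Let $x$ be marked. From now on, $\tau$, $S_\nu$ and $\bar\Lambda$ refer to its marked cube. Let $\mathcal F$ be generated by the covariates, the coins and $\tau$. The path of $x$ is $\mathcal F$-measurable. So is the event $H$ that the plan is completed along this path, in which case $L(x)$ contains exactly the $k$ points indexed by $S_\tau$.

Since each $\Lambda_\nu$ has conditional mean one given the covariates, $\mathrm{d}\tilde\P=\bar\Lambda\,\mathrm{d}\P$ defines a probability measure. Under $\tilde\P$, the subsample and $\tau$ have joint density $\Lambda_\tau/|\cV|$ relative to the original law of the subsample and counting measure. Consequently, under $\tilde\P$:
\begin{itemize}
\item the covariates and coins keep their joint law, and $\tau$ is uniform and independent of them;
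\item given $\mathcal F$, the responses are independent, with law $P_{X_i}^g$ for $i\in S_\tau$ and $P_{X_i}$ otherwise.
\end{itemize}

\begin{lemma}\label{lem-plant}
Let $x$ be a Lebesgue point with $\KL(P_x^g\|P_x)<r$. Along indices $n$ as above for which $x$ is marked and $g$ is used:
\begin{enumerate}
\item[(i)] $\tilde\P[H]\ge1-2\varepsilon-o(1)$;
\item[(ii)] the total variation distance between $\P$ and $\tilde\P$ tends to zero;
\item[(iii)] $\limsup\E(\hat P_{n,x}h-P_x^gh)^2\le32\varepsilon\|h\|_\infty^2$ for every continuous $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In stage 1 all coordinates initially miss the same number of cuts. In stage 2 each misses at least $\ell$ of the $2p\ell$ cuts. Lemma~\ref{lem-steer} thus applies to both stages. Including stage 3, the coins spoil the plan with probability at most $(4p+2)\pi=\varepsilon$.

Condition on $\tau$ and on coins for which the first two stages reach the intended shapes. For each $i=1,\dots,pb$, the planned cuts on the path of $x$ create two fixed boxes of volume $2^{-i}$. By Chebyshev's inequality, all their counts lie between $1/2$ and $3/2$ times their means, except with probability at most
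\begin{equation*}
\sum_{i=1}^{pb}\frac{8}{sf_-2^{-i}}\le\frac{16}{Kk}\le\varepsilon.
\end{equation*}
Each child then has at least $Kk/2\ge3k$ points, and at least a fraction $f_-/(6f_+)\ge\alpha$ of its parent's points. So the midpoint cuts are admissible, and $3k\le N(R_\tau)\le K_1k$. Finally, the expected number of points in the cross is at most $pK_1k2^{-a}$. This tends to zero because $k=O(\log b)$ and $2^a\ge b^{\log2}$.

(ii) The boxes $R_\nu$ contain $x$, their diameters tend to zero uniformly in $\nu$, and $s\mu(R_\nu)\le K_1k$. By Lemma~\ref{lem-lebesgue}, every continuous $\Psi$ on $\cP$ satisfies
\begin{equation}\label{eq-local}
\tilde\E\sum_{i\in S_\tau}|\Psi(P_{X_i})-\Psi(P_x)|\le\tilde\E\sum_{X_i\in R_\tau}|\Psi(P_{X_i})-\Psi(P_x)|=o(k).
\end{equation}
Take $\Psi(Q)=\KL(Q^g\|Q)=Q(ge^g)/Qe^g-\log Qe^g$, which is continuous. Choose $t$ and $\beta$ with $\Psi(P_x)<t<r$ and $\Psi(P_x)/t<\beta<1$. By \eqref{eq-shapes}, $k\le t^{-1}\log|\cV|$ for large $n$.

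Under $\tilde\P$ and given $\mathcal F$, the variable $\log\Lambda_\tau$ has mean $\sum_{i\in S_\tau}\Psi(P_{X_i})$ and variance at most $k\|g\|_\infty^2$. By \eqref{eq-local} and Chebyshev's inequality,
\begin{equation*}
\log\Lambda_\tau\le\{\Psi(P_x)/t+o_{\tilde\P}(1)\}\log|\cV|.
\end{equation*}
Define the truncated average $\bar\Lambda'=|\cV|^{-1}\sum_\nu\Lambda_\nu\mathbf{1}\{\Lambda_\nu\le|\cV|^\beta\}$. Then
\begin{equation*}
\E\bar\Lambda'=\tilde\P\big[\Lambda_\tau\le|\cV|^\beta\big]\to1.
\end{equation*}
For $\nu\ne\nu'$, disjointness of $S_\nu$ and $S_{\nu'}$ gives $\E[\Lambda_\nu\Lambda_{\nu'}]=1$. Hence $\E(\bar\Lambda')^2\le1+|\cV|^{\beta-1}$, and $\bar\Lambda'\to1$ in $L^2$. Since $\bar\Lambda\ge\bar\Lambda'$ and $\E\bar\Lambda=1$, it follows that $\E|\bar\Lambda-1|\to0$.

(iii) Assume $\|h\|_\infty\le1$, and let $T=\hat E_{L(x)}h-P_x^gh$, so that $|T|\le2$. On $H$, under $\tilde\P$ and given $\mathcal F$, the variable $T$ has variance at most $1/k$ and mean $k^{-1}\sum_{i\in S_\tau}(P_{X_i}^gh-P_x^gh)$. This mean is bounded and tends to zero in probability by \eqref{eq-local}. Parts (i) and (ii) give
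\begin{equation*}
|\E T|\le4\varepsilon+o(1),\qquad\E T^2\le1/k+8\varepsilon+o(1).
\end{equation*}
By \eqref{eq-var} and (R3), $\E\bar T^2\le16\varepsilon^2+16\varepsilon+o(1)$.
\end{proof}

By \eqref{eq-net} and part (iii), for every $\varepsilon_0>0$ we can choose $\varepsilon$, depending only on $\varepsilon_0$ and $\Omega$, so that in the setting of the lemma
\begin{equation}\label{eq-close}
\limsup\E\,W(\hat P_{n,x},P_x^g)\le\varepsilon_0.
\end{equation}
It remains to see that the tilted laws fill the entropy ball. Fix a countable set $\mathcal G$ of continuous functions on $\Omega$ that is dense in the uniform norm.

\begin{lemma}\label{lem-dense}
If $r>0$, every $Q\in\cK_r(x)$ is a limit of laws $P_x^g$ with $g\in\mathcal G$ and $\KL(P_x^g\|P_x)<r$.
\end{lemma}

\begin{proof}
Replace $Q$ by $(1-\eta)Q+\eta P_x$ with $\eta$ small. By convexity, its relative entropy is now below $r$, and its log-density is bounded below. Truncate the log-density from above. Approximate the resulting bounded function $P_x$-almost everywhere by uniformly bounded continuous functions, and approximate these uniformly by members of $\mathcal G$. At each step, dominated convergence shows that the normalized laws and their relative entropies converge.
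\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
\emph{Part (a).} Choose $Q$ with $\KL(Q\|P_x)<r$ and $m(x)\notin\cM(Q)$. By the closed graph property, there is $\eta>0$ such that all laws within distance $2\eta$ of $Q$ have their Fr\'echet means at distance at least $\eta$ from $m(x)$. Lemma~\ref{lem-dense} gives $g$ with $W(P_x^g,Q)\le\eta$ and $\KL(P_x^g\|P_x)<r$.

Take a subsequence attaining the upper limit in \eqref{eq-r}. Along it, use this $g$ and the marking that contains $x$, with $\varepsilon_0=\eta/2$. By \eqref{eq-close} and Markov's inequality,
\begin{equation*}
\limsup\P[d(m_n(x),m(x))\ge\eta]\ge1/2.
\end{equation*}

\emph{Part (b).} We first arrange for every point to be marked infinitely often. For large $i$ and $2^{i-1}<n\le2^i$, we have $3\le b\le i$. Some value of $b$ is therefore shared by at least $2^{i-1}/i$ of these $n$. The number of markings for this $b$ is at most $2^{4pi/\log i}$, which is smaller for large $i$. So we can choose a set $\mathcal N_i$ of such indices and assign each marking to exactly one of them. Let $n_i(x)\in\mathcal N_i$ be the index at which $x$ is marked.

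Let $(g_i)$ list each member of $\mathcal G$ infinitely often, and use $g_i$ for $n\in\mathcal N_i$. By \eqref{eq-close}, the assertion holds for every Lebesgue point $x$ and every $Q=P_x^g$ with $g\in\mathcal G$ and $\KL(P_x^g\|P_x)<r$. Lemma~\ref{lem-dense} and the triangle inequality extend it to all of $\cK_r(x)$.

\emph{Part (c).} Every point is now a Lebesgue point. Take $\varepsilon=1/16$, which fixes $\alpha$ and $\pi$ independently of $q$. Use the markings from (b) and a single $g$ that tilts Bernoulli$(q)$ to Bernoulli$(2q)$. The relative entropy is at most $q/(1-q)$, which is below $r$ for small $q$.

Define a second tree from the same randomness. Its candidate coordinates are the forced one at a forced node, and all $p$ at a free node. It minimizes \eqref{eq-medoid} over the admissible candidate cuts. On each branch it takes the cut of the first tree for as long as that cut is a minimizer. Afterwards it breaks ties by any fixed rule. This tree also satisfies (R1) and (R2).

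Let $F$ be the event that some admissible cut, at some node on the path of $x$ in the first tree, has a child with a strict majority of ones. Outside $F$, the value $0$ is a medoid of every such child. Then \eqref{eq-medoid} equals the number of ones in the node for every admissible cut, so the two trees have the same leaf at $x$.

A child of size $j\ge k$ can only come from a node of size between $j$ and $j/\alpha$. Along the path, each size is at most $1-\alpha$ times the previous one, so the number of such nodes is bounded in terms of $\alpha$. Each has at most $2p$ possible children of size $j$, viewed as sets of observations. Under $\tilde\P$ and given $\mathcal F$, these sets are fixed, and the responses are independent with success probabilities at most $2q$. For $q\le1/32$ and $k\ge2$,
\begin{equation*}
\tilde\P[F]\le C\sum_{j\ge k}2^j(2q)^{(j+1)/2}\le C'q^{3/2},
\end{equation*}
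where $C'$ depends only on $\alpha$ and $p$. In $\Omega=[0,1]$, the estimator $m_n(x)$ is the forest average of the leaf means. By Lemma~\ref{lem-plant}(i) and (ii), along $n=n_i(x)$,
\begin{equation*}
\E\,m_n(x)\ge2q\,\tilde\P[H]-\tilde\P[F]-o(1)\ge\tfrac74q-C'q^{3/2}-o(1).
\end{equation*}
The claim follows for small $q$.

\emph{Part (d).} Keep $\varepsilon=1/16$ and the markings from (b). For $j\ge1$, let $q_j=2^{-j}/20$. Grow the tree from artificial Bernoulli$(q_j)$ labels, independent of the covariates, using the tilt to Bernoulli$(1/2)$. Lemma~\ref{lem-plant} applies because $r=\infty$. For every $x$, the expected leaf average of the labels at $n=n_i(x)$ has lower limit at least $7/16$ as $i\to\infty$. By Fatou's lemma, we can choose $i_1<i_2<\cdots$ such that its integral over $x$ is at least $2/5$ at $i=i_j$.

Next we turn the labels into functions of the covariates. Divide $[0,1]^p$ into many equal cubes, and let $E_j$ include each cube independently with probability $q_j$. Take the cubes so small that each of the following events has probability at most $1/10$: two of $2^{i_j}$ independent uniform points share a cube; and $\lambda(E_j)>2q_j$. Given covariates in distinct cubes, the labels $\mathbf{1}_{E_j}(X_i)$ are independent Bernoulli$(q_j)$ variables.

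Grow the tree from these labels, and let $A_j(x)\in[0,1]$ be their expected leaf average at $n=n_{i_j}(x)$, given $E_j$. Then $\E\int A_j\ge3/10$. Hence we can fix a realization of $E_j$ with
\begin{equation*}
\lambda(E_j)\le2q_j\qquad\text{and}\qquad\int A_j\ge1/5.
\end{equation*}

Let $E=\bigcup_jE_j$ and $Y=\mathbf{1}_E(X)$, so that $\lambda(E)\le1/10$. For $n\in\mathcal N_{i_j}$, use the tree grown from the labels $\mathbf{1}_{E_j}(X_i)$. For other $n$, use median cuts. No cut uses a response, so the forest is honest. Since $Y_i\ge\mathbf{1}_{E_j}(X_i)$, we have $\E\,m_n(x)\ge A_j(x)$ at $n=n_{i_j}(x)$.

The reverse Fatou lemma gives $\int\limsup_jA_j\ge1/5$. Thus $\limsup_jA_j>0$ on a subset of the complement of $E$ of measure at least $1/10$. On this subset $m(x)=0$, while the bounded variables $m_n(x)$ do not tend to zero in probability.
\end{proof}

\end{document}
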